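# Logarithmic Regret in Linear Time and Space for Contextual Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study contextual bandits with $K$ arms, i.i.d. contexts in $\mathbb R^d$, linear payoffs, and a gap $\Delta_{\min}$ between optimal and suboptimal arms. Bento, Ioannidis, Muthukrishnan and Yan obtained $O(\log T)$ regret with $O(Kd^3)$ time per step and $O(Kd^2)$ space. Their bound diverges as the smallest non-zero eigenvalue of the context covariance tends to zero, and later methods that avoid this eigenvalue store $d\times d$ matrices. We give two algorithms that need neither the eigenvalue nor the matrices. The first has regret $O(Kd\log K\log T/\Delta_{\min})$ at every horizon, which is minimax optimal up to the factor $\log K$. It uses $O(Kd\log K\log T)$ space and time per step, and does not need to know the gap. The second uses $O(Kd)$ space and time per step, independently of $T$. Given the gap, it has regret $O(\mathrm{poly}(K,d,1/\Delta_{\min})\log T)$. Both bounds hold for every context distribution and require only noise of bounded variance.

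**Keywords:** Contextual Linear Bandits, Logarithmic Regret, Space Complexity

## 1 Introduction

In a contextual bandit problem, a learner repeatedly sees a context $x$, plays one of $K$ arms, and observes the reward of that arm alone. Its *regret* is the expected reward it loses against a policy that knows the reward distributions. We consider the linear case, where $x\in\mathbb R^d$ and arm $a$ has mean reward $x^\dagger\theta_a$ for an unknown vector $\theta_a$.

Bento, Ioannidis, Muthukrishnan and Yan [4] analyzed an $\epsilon$-greedy rule for i.i.d. contexts. It takes $O(Kd^3)$ time per step and $O(Kd^2)$ space. For constant noise level, their main theorem bounds the regret by

$$O\!\left(\frac{K\sqrt d\,\Delta_{\max}}{\Delta_{\min}^2\,\Sigma_{\min}^2}\,\log T\right).\tag{1}$$

Here $\Delta_{\min}$ and $\Delta_{\max}$ bound the positive reward gaps from below and above, and $\Sigma_{\min}$ is the smallest non-zero eigenvalue of $\mathbb E\{xx^\dagger\}$. The algorithm must be tuned with $\Delta_{\min}$ and $\Sigma_{\min}$. The eigenvalue and the quadratic space are both restrictive in ordinary applications.

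**Example 1.** *(Rare Users)* Suppose that one attribute of a website's visitors is present in a fraction $1/I$ of visits. If the covariance has full rank, then $\Sigma_{\min}\le 1/I$. The bound (1) grows like $I^2$, although these visitors matter less and less. □

**Example 2.** *(Many Attributes)* With $d=10^6$ attributes, the vector $\theta_a$ is easy to store. The matrix used to estimate it has $10^{12}$ entries. □

We make the following contributions.

- We give an algorithm with regret $O(Kd\log K\log T/\Delta_{\min})$ and with space and time per step $O(Kd\log K\log T)$. The regret bound has no additive term and no other dependence on the context distribution.
- We give a second algorithm whose space and time per step are $O(Kd)$, the size of the parameters themselves. Its regret is $O(\mathrm{poly}(K,d,1/\Delta_{\min})\log T)$, again for every context distribution.
- We verify by a standard argument that regret $\Omega(Kd\log T/\Delta_{\min})$ is unavoidable. The first algorithm therefore has the exact minimax order in $d$, $\Delta_{\min}$ and $T$.

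The first algorithm combines cheap confidence intervals, each of which may fail with constant probability. Its main new ingredient is a rule for exploration rates that recovers from these failures. The second algorithm uses the secretary rule to find informative contexts, and needs the same number of rewards however rare those contexts are.

Section 2 reviews earlier work and Section 3 defines the model. Section 4 states the results. Sections 5 and 6 prove the two regret bounds, Section 7 proves the lower bound, and Section 8 concludes.

## 2 Related Work

Langford and Zhang [20] obtained logarithmic regret under a gap by separating exploration from exploitation, using an optimization oracle. Bento et al. [4] replaced the oracle by ridge regression. Like both papers, we learn only from designated exploration steps. Unlike them, we let the context determine whether a step is used for exploration, and this is what removes $\Sigma_{\min}$.

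The model is a linear bandit of dimension $D=Kd$, for which gap-dependent bounds without eigenvalue conditions are known. Abbasi-Yadkori et al. [1] give a bound of order $\log^2T$. Zhang et al. [31] prove a high-probability bound $\tilde O(D^2/\Delta_{\min})$ for the staged elimination method of Auer [2] and Chu et al. [5]. Oh and Lee [24] obtain this order with a different bonus, and show that it is necessary when there are exponentially many actions. With few arms and non-adaptive contexts, staged elimination saves a factor of the dimension. We therefore regard regret $\tilde O(Kd/\Delta_{\min})$ *with quadratic space* as known. Our first algorithm needs nearly linear space, and its bound has no extra logarithmic factor in $d$, $1/\Delta_{\min}$ or $T$.

For finitely many contexts, Hao et al. [14] and Tirinzoni et al. [28] attain the optimal coefficient of $\log T$ on each fixed instance. That coefficient can be smaller than our bound, but their guarantees are not uniform over context distributions and their algorithms store matrices. Foster et al. [11] obtain gap-dependent bounds from regression oracles, up to polylogarithmic factors, by computing confidence sets. We share the use of doubling epochs with that work and with [27].

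Several methods avoid matrices. The stochastic gradient methods of Korda et al. [17] and Ding et al. [6] rely on eigenvalue conditions for their regret guarantees. SquareCB with online gradient descent [10] has regret of order $T^{3/4}$. The regret of sketching methods [18] depends on the spectral tail of the data, and the adaptive sketch of Wen et al. [29] can return to quadratic cost on full-rank data. The method of Yang et al. [30] concerns a fixed finite set of action vectors. We know of no published algorithm that has logarithmic regret and subquadratic space without a spectral assumption.

We borrow several tools. The $O(d/n)$ rate of averaged stochastic gradient descent is due to Bach and Moulines [3], and our proof of it uses the covariance argument of Jain et al. [15]. Measuring uncertainty with a randomized copy of an estimator is the idea behind ensemble sampling [22], randomized priors [25] and the online bootstrap [7]. The analysis of ensemble sampling in [16] uses order $d\log T$ copies. Our reweighting of arms is the multiplicative update of boosting [13], followed by the usual median trick. The second algorithm uses the secretary rule [8], Moreau's envelope [23], an iteration of Frank–Wolfe type [12], and a random-direction estimate in the spirit of [9].

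## 3 Model

We use the model of [4], with weaker assumptions on the contexts and the noise. Norms are Euclidean, $\dagger$ denotes transposition, and $C$ denotes a universal constant.

*Contexts.* The contexts $x_1,x_2,\dots$ are i.i.d. with an unknown distribution $\mathcal D$ on a subset $\mathcal X$ of the unit ball of $\mathbb R^d$. The set $\mathcal X$ may be infinite. We write $\Sigma=\mathbb E\{x_1x_1^\dagger\}$ and $d_\Sigma=\operatorname{rank}\Sigma\le d$, and we exclude the trivial case $\Sigma=0$.

*Arms and Actions.* There are $K\ge2$ arms. The arm $a_t$ may depend on $x_t$, on the past, and on the learner's own randomness. As in [4], time is measured in arithmetic operations and space in stored numbers.

*Payoff.* Playing $a$ in context $x$ gives a reward $x^\dagger\theta_a+\epsilon$, where $\|\theta_a\|\le1$. The noise $\epsilon$ is drawn afresh from a distribution that depends only on $(a,x)$.

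**Assumption 1.** *The noise has mean zero and variance at most $\sigma^2$, for a known $\sigma\ge1$.*

Noise that is sub-gaussian with constant $L$, in the sense of [4], satisfies this with $\sigma^2=\max\{1,2L^2\}$.

*Regret.* Let $\Delta_a(x)=\max_bx^\dagger\theta_b-x^\dagger\theta_a\in[0,2]$, and define

$$R(T)=\mathbb E\Big\{\sum_{t=1}^T\Delta_{a_t}(x_t)\Big\}.$$

Let $\Delta_{\min}$ be the infimum of the positive values of $\Delta_a(x)$ over all arms and all $x\in\mathcal X$. We assume $\Delta_{\min}>0$, and allow ties between optimal arms. Every gap is at most $\Delta_{\max}=\max_{a,b}\|\theta_a-\theta_b\|$.

## 4 Main Results

We first explain the idea of our main algorithm. Stochastic gradient descent estimates $\theta_a$ in $O(d)$ space, but it does not tell us at which contexts the estimate is accurate. We therefore run a *twin* on the same contexts, starting from a Gaussian vector and using pure noise as rewards. The twin's prediction at $x$ indicates the size of the real error at $x$.

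The resulting intervals fail with small constant probability. Making each one fail with probability $1/T$ would cost a second factor $\log T$ in the regret. Instead, we never eliminate an arm. At each context, every arm has a *weight* that controls how often it is explored. The weight is divided by four when the latest intervals say that the arm is suboptimal. Otherwise it is doubled, up to a maximum of one. An optimal arm thus recovers quickly from a false verdict.

More precisely, time is divided into epochs $j=0,1,\dots$. Epoch $j$ consists of $M=16\lceil\log_2K\rceil$ blocks of $2^j$ steps each. For each arm $a$, block $i$ produces an estimate $\bar u_{j,i,a}$ and a twin $\bar v_{j,i,a}$. These stored vectors define three families of functions of the context.

*Intervals.* Once epoch $j$ is complete, define a center and a radius by

$$\begin{aligned}
c_{j,a}(x)&=\text{the }(M/2)\text{-th smallest of }\ x^\dagger\bar u_{j,i,a},\quad 1\le i\le M,\\
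\rho_{j,a}(x)&=256\times\text{the }(3M/4)\text{-th smallest of }\ |x^\dagger\bar v_{j,i,a}|,\quad 1\le i\le M.
\end{aligned}\tag{2}$$

*Weights.* Set $w_{0,a}(x)=1$ and

$$w_{j+1,a}(x)=\begin{cases}w_{j,a}(x)/4&\text{if }c_{j,a}(x)+\rho_{j,a}(x)<\max_b\,\big(c_{j,b}(x)-\rho_{j,b}(x)\big),\\ \min\{1,2w_{j,a}(x)\}&\text{otherwise.}\end{cases}\tag{3}$$

*Priorities.* Within an epoch, a probability vector $q_{j,i}(x)$ over the arms directs exploration toward arms whose twins are still large. The vector $q_{j,1}(x)$ is uniform. Once block $i$ is complete, put

$$Y_{j,i,a}(x)=w_{j,a}(x)\,(x^\dagger\bar v_{j,i,a})^2,\qquad \bar Y_{j,i}(x)=\sum_aq_{j,i,a}(x)\,Y_{j,i,a}(x).\tag{4}$$

Arm $a$ is *flagged* at $x$ in this block if $Y_{j,i,a}(x)>32\bar Y_{j,i}(x)$. To obtain $q_{j,i+1}(x)$, double the entries of the flagged arms and normalize.

> **Algorithm 1** (Twin Descent)
>
> For each epoch $j=0,1,\dots$ and each block $i=1,\dots,M$:
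>
> 1. For every arm $a$, set $u_a\leftarrow0$ and draw a fresh $v_a\sim N(0,I_d)$.
> 2. At each of the next $2^j$ steps:
>    - Observe $x$, and compute $w_{j,\cdot}(x)$ and $q_{j,i}(x)$ from the stored vectors.
>    - Draw $a\sim q_{j,i}(x)$.
>    - With probability $w_{j,a}(x)$, *probe* $a$. That is, play $a$, observe the reward $r$, draw $\xi\sim N(0,1)$, and set
>    $$u_a\leftarrow u_a+(r-x^\dagger u_a)x,\qquad v_a\leftarrow v_a+(\sigma\xi-x^\dagger v_a)x.$$
>    - Otherwise, play an arm of largest weight at $x$ and ignore its reward.
> 3. For every $a$, store as $\bar u_{j,i,a}$ and $\bar v_{j,i,a}$ the averages of the values that $u_a$ and $v_a$ held after each of these $2^j$ steps.

At most $\log_2(2T)$ epochs have begun by time $T$, and each stores $2KM$ vectors. Evaluating (2)–(4) at the current context takes one inner product per stored vector, followed by linear-time selection. This proves the following.

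**Theorem 1.** *Up to time $T$, Algorithm 1 uses $O(Kd\log K\log(2T))$ space and time per step.*

Our main theorem bounds its regret.

**Theorem 2.** *Under Assumption 1, for every context distribution and every $T\ge1$, Algorithm 1 satisfies*

$$R(T)\le\frac{C\sigma^2K\,d_\Sigma\log K}{\Delta_{\min}}\,\log(2T).$$

The space in Theorem 1 grows slowly with $T$, whereas the space in [4] does not. Our second algorithm, given in Section 6, removes this growth at the price of a larger polynomial in the regret.

**Theorem 3.** *Suppose that Assumption 1 holds and that a number $0<\Delta\le\min\{1,\Delta_{\min}\}$ is known. Algorithm 2 uses $O(Kd)$ space and $O(Kd)$ time per step. For every context distribution and every $T\ge1$, it satisfies*

$$R(T)\le\frac{C\sigma^2\Delta_{\max}Kd^3\log^2K}{\Delta^6}\,\log(2T).$$

Finally, unlimited computation cannot improve the worst case of Theorem 2 by more than a factor of order $\log K$.

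**Proposition 1.** *Let $K,d\ge2$, $\sigma\ge1$ and $0<\Delta\le1/3$. For all sufficiently large $T$, every policy has an instance with finitely many contexts, Gaussian noise of variance $\sigma^2$ and $\Delta_{\min}=\Delta$ on which*

$$R(T)\ge\frac{\sigma^2(K-1)(d-1)}{5\Delta}\,\ln T.$$

### 4.1 Example of Scaling with $\Sigma_{\min}$ and $d$

Section 7 of [4] considers a difficult distribution which, after normalization, gives $(1,1)/\sqrt2$ with probability $1/I$ and $(1,0)$ otherwise. Here $\Sigma_{\min}\le1/(2I)$, so (1) grows like $I^2\log T$. The bounds of Theorems 2 and 3 do not depend on $I$.

Theorem 2 also helps on well-conditioned distributions. Since $\operatorname{tr}\Sigma\le1$, every full-rank distribution has $\Sigma_{\min}\le1/d$. The ratio of (1) to the bound of Theorem 2 is then at least of order $d^{3/2}\Delta_{\max}/(\Delta_{\min}\log K)$.

### 4.2 Choosing Between the Algorithms

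Algorithm 1 needs to know only $\sigma$. Its space is of smaller order than that of [4] when $\log K\log T\ll d$. Algorithm 2 also needs a lower bound on the gap, as [4] does. It saves a factor $d$ in space and $d^2$ in time at every horizon, but its regret bound can exceed (1) when $\Sigma_{\min}$ is large. The numerical constants in both algorithms were chosen to keep the proofs short, and are too large for practical use.

## 5 Proof of Theorem 2

We bound the expected sum of *squared* gaps through a potential that is of order $2^{-j}$ in epoch $j$. For each $x$, fix an optimal arm $a^*=a^*(x)$ and define

$$G_j(x)=\max_a\,w_{j,a}(x)\,\Delta_a(x)^2,\qquad \Phi_j(x)=\frac{G_j(x)}{w_{j,a^*}(x)^3}.$$

Consider a step of epoch $j$ with context $x$. Probes contribute $\sum_aq_{j,i,a}w_{j,a}\Delta_a^2\le G_j$ to the expected squared gap. An arm $b$ of largest weight has $\Delta_b^2\le G_j/w_{j,b}\le G_j/w_{j,a^*}$. Both quantities are at most $\Phi_j$.

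From now on, let $x\sim\mathcal D$ be independent of the whole run. The function $\Phi_j$ is determined before epoch $j$ starts, so every step $t$ of that epoch satisfies

$$\mathbb E\{\Delta_{a_t}(x_t)^2\}\le2\,\mathbb E\{\Phi_j(x)\}.\tag{5}$$

To follow $\Phi_j$, we need to know that the intervals are usually correct and are short on average. We begin with a single block.

**Lemma 1.** *Fix an arm $a$ and a block $(j,i)$ of length $n=2^j$, and condition on the history before the block. Write $\bar u=\bar u_{j,i,a}$, $\bar v=\bar v_{j,i,a}$ and $H=\mathbb E_x\{q_{j,i,a}(x)w_{j,a}(x)\,xx^\dagger\}$. Then:*

*(a) for every fixed $y\in\mathbb R^d$, $\ \mathbb P\{|y^\dagger(\bar u-\theta_a)|>256\,|y^\dagger\bar v|\}\le1/256$;*

*(b) $\mathbb E\{\bar v^\dagger H\bar v\}\le2\sigma^2d_\Sigma/n$.*

*Proof.* Let $z_s$ be the context at step $s$ of the block if $a$ is probed at that step, and $z_s=0$ otherwise. The probing rule is fixed throughout the block. Hence the $z_s$ are i.i.d., with $\|z_s\|\le1$ and $\mathbb E\{z_sz_s^\dagger\}=H$. The iterates satisfy

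$$u_s-\theta_a=(I-z_sz_s^\dagger)(u_{s-1}-\theta_a)+\epsilon_sz_s,\qquad v_s=(I-z_sz_s^\dagger)v_{s-1}+\sigma\xi_sz_s.$$

(a) Condition also on $z_1,\dots,z_n$. The noise terms at the probes remain independent, with mean zero and variance at most $\sigma^2$. The two recursions have the same coefficients. So there are a vector $\alpha$ and scalars $\beta_s$, determined by $y$ and $z_1,\dots,z_n$, such that

$$U:=y^\dagger(\bar u-\theta_a)=-\alpha^\dagger\theta_a+\sum_s\beta_s\epsilon_s,\qquad W:=y^\dagger\bar v=\alpha^\dagger v_0+\sigma\sum_s\beta_s\xi_s.$$

Put $\omega^2=\|\alpha\|^2+\sigma^2\sum_s\beta_s^2$. Then $\mathbb E\{U^2\}\le\omega^2$, and $W\sim N(0,\omega^2)$ is independent of $U$. If $\omega=0$, then $U=0$ almost surely. Otherwise the density of $W$ is at most $1/(2\omega)$, so

$$\mathbb P\{|W|<|U|/256\}\le\frac{\mathbb E|U|}{256\,\omega}\le\frac1{256}.$$

(b) Let $S_s=\mathbb E\{v_sv_s^\dagger\}$. For $\|z\|\le1$ we have

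$$(I-zz^\dagger)^2+zz^\dagger=I-(1-\|z\|^2)zz^\dagger\preceq I.$$

Since $S_0=I\preceq\sigma^2I$, induction gives $S_s\preceq\sigma^2I$ for all $s$. Also $\mathbb E\{v_{s+k}\mid v_s\}=(I-H)^kv_s$, and $0\preceq H\preceq I$. Therefore

$$n^2\,\mathbb E\{\bar v^\dagger H\bar v\}\le2\sum_{s=1}^n\sum_{k\ge0}\operatorname{tr}\big(H(I-H)^kS_s\big)\le2n\sigma^2\sum_{k\ge0}\operatorname{tr}\big(H(I-H)^k\big)=2n\sigma^2\operatorname{rank}H.$$

Finally, $H\preceq\Sigma$ gives $\operatorname{rank}H\le d_\Sigma$. □

Call epoch $j$ *valid at $x$* if $|c_{j,a}(x)-x^\dagger\theta_a|\le\rho_{j,a}(x)$ for every arm $a$.

**Lemma 2.** *Given $x$ and the history before epoch $j$, the epoch is valid at $x$ with probability at least $1-2^{-15}$.*

*Proof.* Fix $a$, and call a block bad if the event in Lemma 1(a) occurs with $y=x$. By successive conditioning, any given $M/4$ blocks are all bad with probability at most $256^{-M/4}$. So the probability of at least $M/4$ bad blocks is at most $2^M\,256^{-M/4}=2^{-M}$.

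Suppose that fewer than $M/4$ blocks are bad. By (2), at least $3M/4$ blocks have $256|x^\dagger\bar v_{j,i,a}|\le\rho_{j,a}(x)$. Hence more than $M/2$ of the estimates $x^\dagger\bar u_{j,i,a}$ lie within $\rho_{j,a}(x)$ of $x^\dagger\theta_a$, and so does $c_{j,a}(x)$. A union bound over the arms gives failure probability at most $K2^{-M}\le K^{-15}$. □

The priorities turn the average guarantee of Lemma 1(b) into a guarantee for all arms at once.

**Lemma 3.** *Let $Z_j(x)=\max_aw_{j,a}(x)\rho_{j,a}(x)^2$. Then $\mathbb E\{Z_j(x)\}\le2^{25}\sigma^2Kd_\Sigma\,2^{-j}$.*

*Proof.* Fix $x$ and omit it from the notation. By Markov's inequality, the arms flagged in a block have total priority at most $1/32$. Give each arm the unnormalized priority $2^f$, where $f$ counts its flags so far in the epoch. The sum of these numbers starts at $K$ and grows by a factor of at most $33/32$ per block. Each arm is therefore flagged at most

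$$\log_2K+M\log_2(33/32)\le M/16+0.045M<M/8$$

times.

Let $A=M^{-1}\sum_i\bar Y_{j,i}$. Fewer than $M/8$ blocks have $\bar Y_{j,i}>8A$. So for each arm $a$, more than $3M/4$ blocks have $Y_{j,i,a}\le32\bar Y_{j,i}\le256A$. By (2) and (4),

$$w_{j,a}\rho_{j,a}^2\le256^2\cdot256A=2^{24}A.$$

Now average over $x$ and the run. Summing Lemma 1(b) over the arms gives $\mathbb E\{\bar Y_{j,i}(x)\}\le2\sigma^2Kd_\Sigma2^{-j}$ for every $i$. The same bound holds for $\mathbb E\{A\}$. □

We can now bound the change in the potential at $x$. All weights are powers of two, and in one epoch each is multiplied by a factor between $1/4$ and $2$. There are three cases.

*The epoch is not valid at $x$.* Then $\Phi_{j+1}\le2\cdot4^3\,\Phi_j=128\,\Phi_j$.

*The epoch is valid and $w_{j,a^*}\le1/2$.* For every arm $b$,

$$c_{j,a^*}+\rho_{j,a^*}\ge x^\dagger\theta_{a^*}\ge x^\dagger\theta_b\ge c_{j,b}-\rho_{j,b}.$$

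So the second line of (3) applies to $a^*$, and its weight doubles. Since $G_{j+1}\le2G_j$, we get $\Phi_{j+1}\le\Phi_j/4$.

*The epoch is valid and $w_{j,a^*}=1$.* By the same inequalities, the weight of $a^*$ stays equal to one. Thus $\Phi_j=G_j$ and $\Phi_{j+1}=G_{j+1}$. An arm whose weight is divided by four has $w_{j+1,a}\Delta_a^2\le G_j/4$. Any other arm has $c_{j,a}+\rho_{j,a}\ge c_{j,a^*}-\rho_{j,a^*}$, and validity then gives $\Delta_a\le2\rho_{j,a}+2\rho_{j,a^*}$. Using $w_{j,a}\le w_{j,a^*}$, we obtain

$$w_{j+1,a}\Delta_a^2\le16\,w_{j,a}\big(\rho_{j,a}^2+\rho_{j,a^*}^2\big)\le32Z_j.$$

Hence $\Phi_{j+1}\le\Phi_j/4+32Z_j$.

Combining the three cases with Lemmas 2 and 3 gives

$$\mathbb E\{\Phi_{j+1}\}\le\Big(\frac14+\frac{128}{2^{15}}\Big)\mathbb E\{\Phi_j\}+32\,\mathbb E\{Z_j\}\le\frac13\,\mathbb E\{\Phi_j\}+2^{30}\sigma^2Kd_\Sigma\,2^{-j}.$$

Since $\Phi_0\le4$, induction yields $\mathbb E\{\Phi_j\}\le2^{33}\sigma^2Kd_\Sigma\,2^{-j}$. Epoch $j$ has $M2^j$ steps, and at most $\log_2(2T)$ epochs begin by time $T$. By (5),

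$$\mathbb E\Big\{\sum_{t=1}^T\Delta_{a_t}(x_t)^2\Big\}\le2^{34}\sigma^2Kd_\Sigma\,M\log_2(2T).$$

The theorem follows because $\Delta_a(x)\le\Delta_a(x)^2/\Delta_{\min}$ and $M\le32\log_2K$. □

## 6 Space Independent of the Horizon

Algorithm 1 keeps its old twins in order to recognize the contexts it has already learned. To prove Theorem 3, we must find informative contexts without such a record. In epoch $j$ we build, from scratch, a *challenger* that is likely to be correct on all but a fraction $2^{-j}$ of contexts. The bound on the number of probes does not depend on $j$. A test that uses no rewards then decides whether the challenger replaces the current *incumbent*. Notation introduced in this section is local to it.

Set

$$\kappa=\frac{\Delta}{24},\qquad\lambda=\frac{2d\sqrt{\ln(2K)}}{\kappa},\qquad k=\Big\lceil\frac{4\lambda^2}{\kappa^2}\Big\rceil,\qquad V=22\sigma^2d,\qquad m=\Big\lceil\frac{4V}{\kappa^2}\ln(2^{27}K)\Big\rceil.$$

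For a list of vectors $\vartheta=(\vartheta_a)_a$, define

$$S_\vartheta(x)=\{a:x^\dagger\vartheta_a\ge\max_bx^\dagger\vartheta_b-\Delta/2\},\qquad\operatorname{dist}(\vartheta,\vartheta')=\mathbb P_x\{S_\vartheta(x)\ne S_{\vartheta'}(x)\}.$$

The function $\operatorname{dist}$ satisfies the triangle inequality. For the true parameters $\theta$, the set $S_\theta(x)$ is the set of optimal arms. Moreover,

$$\max_a|x^\dagger(\vartheta_a-\theta_a)|<\Delta/4\quad\Longrightarrow\quad S_\vartheta(x)=S_\theta(x).\tag{6}$$

The basic subroutine, $\mathrm{Batch}(v,a,n)$, occupies an even number $n$ of steps.

1. Score each arriving context $x$ by $|x^\dagger v|$, breaking ties with independent uniform random numbers. Keep the best context seen so far.
2. Make no probe in the first half. In the second half, probe arm $a$ at the first context, if any, that beats every context of the first half. Call its reward $r$.
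3. Declare *success* if exactly one context of the second half beats every context of the first half.
4. Let $x^*$ be the best context of the batch, and let $s\in\{-1,1\}$ be the sign of $v^\dagger x^*$, with $s=1$ at zero. Put $p=n/(4(n-1))$. Return $y=sx^*$, together with $\tilde r=sr/p$ on success and $\tilde r=0$ otherwise.

Success means that the best context is in the second half and the runner-up is in the first. This event has probability $p\ge1/4$, and on it the probed context is $x^*$. The arrival order of i.i.d. items is independent of their sorted list, so success is independent of $y$. Consequently, given the history before the batch,

$$\mathbb E\{\tilde r\mid y\}=y^\dagger\theta_a,\qquad\mathbb E\{(\tilde r-y^\dagger\theta_a)^2\}\le\mathbb E\{\tilde r^2\}\le\frac{1+\sigma^2}{p}\le8\sigma^2.\tag{7}$$

> **Algorithm 2** (Incumbent and Challenger)
>
> Set $\vartheta_a\leftarrow0$ for all $a$, and $\tau\leftarrow1$. At every step that is not a probe, play an arm in $S_\vartheta(x_t)$.
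>
> For each epoch $j=1,2,\dots$, with $n=2^j$:
>
> 1. For each arm $a$, set $\hat\theta_a\leftarrow0$ and repeat the following *trial* $m$ times.
>    - Draw $g\sim N(0,I_d)$, and set $z\leftarrow0$ and $Y\leftarrow0$.
>    - For $i=1,\dots,k$, obtain $(y,\tilde r)$ from $\mathrm{Batch}(g-z,a,n)$, and set
>    $$z\leftarrow z+(\lambda y-z)/i,\qquad Y\leftarrow Y+\lambda\tilde r/k.$$
>    - If $\|Yg\|\le V/\kappa$, set $\hat\theta_a\leftarrow\hat\theta_a+Yg/m$.
> 2. Over the next $n$ steps, count the number $Z$ of contexts with $S_\vartheta(x_t)\ne S_{\hat\theta}(x_t)$.
> 3. If $Z\le\tau$, *accept*: set $\vartheta\leftarrow\hat\theta$ and $\tau\leftarrow\max\{1,\tau/4\}$. Otherwise *reject*: set $\tau\leftarrow16\tau$.

The algorithm stores $2K+O(1)$ vectors and $O(K)$ scalars. Its space and time per step are therefore $O(Kd)$. We first analyze the challenger.

**Lemma 4.** *Given the history before epoch $j$, the challenger satisfies $\operatorname{dist}(\hat\theta,\theta)\le2^{-j}$ with probability at least $1-2^{-26}$.*

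*Proof.* Let $x_1,\dots,x_n$ be fresh independent contexts, and define the seminorm

$$F(v)=\mathbb E\Big\{\max_{l\le n}|x_l^\dagger v|\Big\}\le\|v\|.$$

The output $y$ of $\mathrm{Batch}(v,a,n)$ satisfies $\mathbb E\{y\}^\dagger v=F(v)$ and $\mathbb E\{y\}^\dagger v'\le F(v')$ for all $v'$. Thus $\mathbb E\{y\}\in\partial F(v)$. Let

$$\Psi(g)=\min_v\Big\{\tfrac12\|v-g\|^2+\lambda F(v)\Big\},$$

let $v^*=v^*(g)$ be the minimizer, and put $z^*=g-v^*$. We use the standard properties of this envelope [23]: $\Psi$ is differentiable with $\nabla\Psi(g)=z^*(g)$, the map $g\mapsto z^*(g)$ is 1-Lipschitz, and $z^*\in\lambda\,\partial F(v^*)$. In particular $\|z^*\|\le\lambda$. Since $F$ is even, $z^*$ is an odd function of $g$. Comparing with $v=0$ gives $\lambda F(v^*)\le\|g\|^2/2$.

Define $\phi_a=\mathbb E_g\{g\,(\theta_a^\dagger z^*)\}$. We show that $\phi_a$ predicts like $\theta_a$ at most contexts, and that $\hat\theta_a$ is close to $\phi_a$ in norm.

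*Step 1: $\phi_a$ predicts well.* Gaussian integration by parts gives

$$\mathbb E\{g\,\nabla\Psi(g)^\dagger\}=\mathbb E\{(gg^\dagger-I)\Psi(g)\},$$

so this matrix is symmetric. Hence $\phi_a=\mathbb E\{z^*(g^\dagger\theta_a)\}$, and

$$\theta_a-\phi_a=\mathbb E_g\{v^*(g^\dagger\theta_a)\}.$$

Let $Q(x)=\max_a|x^\dagger(\theta_a-\phi_a)|$. We have $\mathbb E\|g\|^4\le3d^2$. Also $\mathbb E\,e^{(g^\dagger\theta_a)^2/4}\le\sqrt2$, so Jensen's inequality gives $\mathbb E\max_a(g^\dagger\theta_a)^2\le4\ln(2K)$. By the Cauchy–Schwarz inequality,

$$\mathbb E\Big\{\max_{l\le n}Q(x_l)\Big\}\le\mathbb E_g\Big\{F(v^*)\max_a|g^\dagger\theta_a|\Big\}\le\frac{\sqrt3\,d\cdot2\sqrt{\ln(2K)}}{2\lambda}\le\kappa.$$

Put $\pi=\mathbb P_x\{Q(x)\ge3\kappa\}$. Markov's inequality gives $e^{-\pi n}\ge(1-\pi)^n\ge2/3$, and therefore

$$\mathbb P_x\{Q(x)\ge3\kappa\}\le1/n.\tag{8}$$

*Step 2: one trial.* Condition on $g$. Let $(y_i,\tilde r_i)$ be the output of batch $i$, let $z_i$ be the value of $z$ after it, and put $e_i=z_i-z^*$. Then

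$$i\,e_i=(i-1)e_{i-1}+(\lambda y_i-z^*).$$

Batch $i$ is called at the point $g-z_{i-1}=v^*-e_{i-1}$. Monotonicity of the subdifferential gives

$$e_{i-1}^\dagger\,\mathbb E\{\lambda y_i-z^*\mid\text{past}\}\le0.$$

Since $\|\lambda y_i-z^*\|\le2\lambda$, the quantity $i^2\,\mathbb E\{\|e_i\|^2\mid g\}$ grows by at most $4\lambda^2$ per batch. Thus

$$\mathbb E\{\|e_k\|^2\mid g\}\le4\lambda^2/k\le\kappa^2.$$

Because $z_k=(\lambda/k)\sum_iy_i$, we can write

$$Y=\theta_a^\dagger z^*+\theta_a^\dagger e_k+\zeta,\qquad\zeta=\frac\lambda k\sum_{i=1}^k(\tilde r_i-y_i^\dagger\theta_a).$$

By (7), $\zeta$ is a sum of martingale differences, with $\mathbb E\{\zeta\mid g\}=0$ and $\mathbb E\{\zeta^2\mid g\}\le8\sigma^2\lambda^2/k\le2\sigma^2\kappa^2$. It follows that

$$\|\mathbb E\{Yg\}-\phi_a\|=\sup_{\|h\|=1}\mathbb E\{(h^\dagger g)(\theta_a^\dagger e_k)\}\le\kappa.\tag{9}$$

The function $f(g)=\theta_a^\dagger z^*(g)$ is odd and 1-Lipschitz. Gaussian concentration gives $\mathbb P\{|f|>t\}\le2e^{-t^2/2}$, and hence $\mathbb E\{f^4\}\le16$. Using $\kappa\le1/24$,

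$$\mathbb E\|Yg\|^2\le3\,\mathbb E\{\|g\|^2f^2\}+3d(\kappa^2+2\sigma^2\kappa^2)\le12\sqrt3\,d+9\sigma^2\kappa^2d\le V.\tag{10}$$

*Step 3: averaging the trials.* The trials for arm $a$ are i.i.d., and $\hat\theta_a$ is the average of $m$ copies of $X=Yg\,\mathbf 1\{\|Yg\|\le V/\kappa\}$. By (10), $\|\mathbb E\{X\}-\mathbb E\{Yg\}\|\le\kappa$.

We use Bernstein's inequality for vectors [26]. If $X_1,\dots,X_m$ are independent and centered, with $\|X_l\|\le B$ and $\mathbb E\|X_l\|^2\le V$, then

$$\mathbb P\Big\{\Big\|\frac1m\sum_lX_l\Big\|\ge\kappa\Big\}\le2\exp\Big(-\frac{m\kappa^2}{2(V+B\kappa/3)}\Big).$$

Applying it to the centered copies of $X$, with $B=2V/\kappa$, gives

$$\mathbb P\{\|\hat\theta_a-\mathbb E\{X\}\|\ge\kappa\}\le2e^{-m\kappa^2/(4V)}\le2^{-26}/K.$$

Together with (9), this shows that with probability at least $1-2^{-26}$ we have $\|\hat\theta_a-\phi_a\|\le3\kappa$ for all $a$. On that event, every $x$ with $Q(x)<3\kappa$ satisfies $\max_a|x^\dagger(\hat\theta_a-\theta_a)|<6\kappa=\Delta/4$. The lemma follows from (6) and (8). □

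A constant fraction of challengers may be bad, so accepting them all could give linear regret. The threshold $\tau$ limits the harm done by a bad challenger. It also grows quickly enough for a bad incumbent to be replaced.

**Lemma 5.** *The incumbent $\vartheta$ used in epoch $j$ satisfies $\mathbb E\{\operatorname{dist}(\vartheta,\theta)\}\le2^{9-j}$.*

*Proof.* In epoch $j$, write $e=2^j\operatorname{dist}(\vartheta,\theta)$ and $\hat e=2^j\operatorname{dist}(\hat\theta,\theta)$. With $\gamma=2^{12}$, define

$$\Gamma_j=\tau+\gamma e^2/\tau\ \ge\ 128\,e,$$

where $\tau\ge1$ is the threshold used in that epoch. After a rejection,

$$\Gamma_{j+1}=16\tau+\frac{\gamma e^2}{4\tau}.$$

After an acceptance, with $\tau'=\max\{1,\tau/4\}$,

$$\Gamma_{j+1}=\tau'+\frac{4\gamma\hat e^2}{\tau'}.$$

Condition on everything before step 2 of the epoch. Then $Z$ is binomial, and its mean $\nu$ satisfies $|e-\hat e|\le\nu\le e+\hat e$.

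Suppose first that $\hat e\le1$. By Markov's inequality, rejection has probability at most $(e+1)/\tau$. Hence the conditional mean of $\Gamma_{j+1}$ is at most

$$16(e+1)+\frac{\gamma e^2}{4\tau}+1+\frac\tau4+4\gamma\ \le\ \frac38\,\Gamma_j+2^{15}.$$

Now let the challenger be arbitrary. If $\nu\le2\tau$, then $\nu^2\le4\tau^2$. If $\nu>2\tau$, Chernoff's bound gives $\nu^2\,\mathbb P\{Z\le\tau\}\le\nu^2e^{-\nu/8}\le35$, where the exponential has the natural base. In either case, $\hat e^2\le2e^2+2\nu^2$ implies

$$\hat e^2\,\mathbb P\{Z\le\tau\}\le2e^2+70\tau^2.$$

Since $\tau/4\le\tau'\le\tau$, the conditional mean of $\Gamma_{j+1}$ is at most

$$16\,\Gamma_j+\frac{16\gamma(2e^2+70\tau^2)}{\tau}\le2^{23}\,\Gamma_j.$$

The value $\Gamma_j$ is determined before the epoch. By Lemma 4, the event $\hat e>1$ has conditional probability at most $2^{-26}$. Therefore

$$\mathbb E\{\Gamma_{j+1}\}\le\tfrac12\,\mathbb E\{\Gamma_j\}+2^{15}.$$

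Since $\Gamma_1\le1+4\gamma\le2^{16}$, we have $\mathbb E\{\Gamma_j\}\le2^{16}$ for all $j$, and so $\mathbb E\{e\}\le2^9$. □

*Proof of Theorem 3.* Put $N=Kmk=O(\sigma^2Kd^3\log^2K/\Delta^6)$. Epoch $j$ has $(N+1)2^j$ steps, of which at most $N$ are probes. Any other step incurs regret only if $S_\vartheta(x_t)\ne S_\theta(x_t)$. The incumbent is independent of the contexts of the epoch, so by Lemma 5 the expected number of such steps is at most $2^9(N+1)$. Each step costs at most $\Delta_{\max}$, and at most $\log_2(2T)$ epochs begin by time $T$. □

## 7 Lower Bound

We prove Proposition 1 by the change-of-measure argument of Lai and Robbins [19], in the form given in [21, Chapters 14–16].

Let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis. Contexts are uniform on the vectors $x^{(i)}=(\mathbf e_i+\mathbf e_d)/\sqrt2$ for $i<d$, and the noise is $N(0,\sigma^2)$. In the base instance, $\theta_1=\sqrt2\Delta\,\mathbf e_d$ and $\theta_a=0$ for $a\ge2$. For $a\ge2$ and $i<d$, the alternative $(a,i)$ replaces $\theta_a$ by $2\sqrt2\Delta\,\mathbf e_i$. This changes only the mean of arm $a$ at $x^{(i)}$, from $0$ to $2\Delta$. All these instances satisfy the norm constraints and have $\Delta_{\min}=\Delta$.

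If the regret exceeds $\sqrt T$ on one of them, the claim holds for large $T$. Assume that it does not. Fix $(a,i)$, let $N_{a,i}$ count the plays of $a$ at $x^{(i)}$, and put $n=T/(d-1)$. Write $\mathbb P$ and $\mathbb P'$ for the laws under the base instance and the alternative.

Under $\mathbb P$, each play counted by $N_{a,i}$ costs $\Delta$. Under $\mathbb P'$, each other play at $x^{(i)}$ costs at least $\Delta$. The context $x^{(i)}$ appears fewer than $n/2$ times with probability at most $\exp(-n/8)$. By Markov's inequality,

$$\mathbb P\{N_{a,i}\ge n/4\}+\mathbb P'\{N_{a,i}<n/4\}\le\frac{8\sqrt T}{\Delta n}+\exp(-n/8).$$

The Bretagnolle–Huber inequality bounds the left side from below by $\frac12\exp(-\mathrm{KL}(\mathbb P,\mathbb P'))$. The chain rule gives $\mathrm{KL}(\mathbb P,\mathbb P')=2\Delta^2\,\mathbb E\{N_{a,i}\}/\sigma^2$. Hence

$$\frac{2\Delta^2}{\sigma^2}\,\mathbb E\{N_{a,i}\}\ge\frac12\ln T-O(1),$$

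where the last term depends only on $d$ and $\Delta$. For large $T$ this gives $\mathbb E\{N_{a,i}\}\ge\sigma^2\ln T/(5\Delta^2)$. The regret on the base instance is $\Delta\sum_{a\ge2,\,i<d}\mathbb E\{N_{a,i}\}$, which proves the claim. □

## 8 Conclusions

With i.i.d. contexts and separated arms, logarithmic regret requires neither an eigenvalue condition nor a covariance matrix. Space $O(Kd\log K\log T)$ suffices for regret within a factor $O(\log K)$ of the minimax rate. Space $O(Kd)$ suffices for regret $O(\mathrm{poly}(K,d,1/\Delta_{\min})\log T)$.

We have not shown that a single algorithm can have both the regret of Theorem 2 and the space of Theorem 3. We also do not know whether the factor $\log K$ in Theorem 2 can be removed.
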